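# A Short Proof of a Corrected Sure Screening Theorem for Joint Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pan, Xiong and Ai screen covariates for latent factors with a mean squared deviation (MSD) index of conditional quantiles. Their main theorem asserts an exponential deviation bound, sure screening and rank consistency. For the plug-in estimator of the index, we show that all three assertions are false as printed, and we give a short proof of a corrected theorem with the same probability bounds. The corrections concern the growth of the number of observed variables, the bandwidth when signals are weak, and the gap condition for ranking. We read the original density condition as giving bounded factors, take the observed variables to have bounded means, and specify a range for tuning parameters that the original statement leaves open. The proof has three lemmas. The central one treats the estimated factors as perturbations of the true ones and controls the quantile fit by Hoeffding's lemma and a sum over a lattice.

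**Key words:** Huber regression, Joint models, Rank consistency, Smoothed quantile regression, Sure screening.

## 1. Introduction

Marginal screening reduces a very large set of covariates by ranking them one at a time. Its basic guarantee is that every relevant covariate survives with high probability. Fan and Lv (2008) proved this for linear models, Fan et al. (2011) for spline estimates of conditional means, and He et al. (2013) for spline estimates of conditional quantiles.

A latent response must be estimated before screening can begin. Yu et al. (2023) studied this problem under a linear model. Pan, Xiong and Ai (2025), henceforth PXA, allow nonlinear effects. They estimate the factors by the Huber method of Fan et al. (2019) and fit conditional quantiles with the smoothed loss of Fernandes et al. (2021); see also He et al. (2023). Their main result is their Theorem 2, and theirs is the only argument for it that we know. As their Section 3 describes, it treats known factors first, then known loadings, and finally estimated loadings, using two oracle theorems and lemmas numbered up to at least S20.

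Three issues affect the statement itself. The first is that its growth condition on the number $d$ of observed variables is vacuous whenever its bounds are informative. The second is that its conditions allow the smoothing bias to reach the claimed accuracy. The third is that a signal gap for each factor does not give a gap for the maximum over factors. We therefore do not prove the theorem as printed: Proposition 1 refutes it.

This paper makes two contributions. First, we prove all three probability bounds after correcting these points, with the factors and means bounded and the tuning specified in Section 3. One inequality covers spline approximation, smoothing and factor estimation together, because each merely shifts the argument of the check loss. No oracle stage, chaining argument or eigenvalue bound for the spline design is needed. Second, we show that each correction addresses a real failure, and that our powers of $n$ in the conditions on $d$ cannot be lowered.

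Several ingredients are borrowed. The integral form of the check loss is due to Knight (1998). Measuring a fixed-design quantile fit in Huber loss follows Madrid Padilla and Chatterjee (2022). Weighted union bounds over countable classes are standard in complexity regularization (Barron, 1991). The bound for Huber means follows Catoni (2012) and Fan et al. (2019), and the latter also pass from covariances to loadings as we do.

Section 2 defines the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials below and use no result of PXA.

## 2. MSD Screening Procedure

### 2.1 Factor-Covariate Model and Screening Index

Let $(\mathbf X_i,\boldsymbol f_i,\boldsymbol\varepsilon_i)$, $i\le n$, be independent copies of $(\mathbf X,\boldsymbol f,\boldsymbol\varepsilon)\in[0,1]^p\times\mathbb R^K\times\mathbb R^d$, whose law may depend on $n$. We observe $\mathbf X_i$ and

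$$\mathbf Z_i=\boldsymbol\mu+\mathbf B\boldsymbol f_i+\boldsymbol\varepsilon_i .$$

Here $\boldsymbol f$ and $\boldsymbol\varepsilon$ are centered and independent, $\operatorname{Cov}(\boldsymbol f)=\mathbf I_K$, and $\mathbf B^T\mathbf B$ is diagonal with decreasing entries. No form is imposed on the regression of $\boldsymbol f$ on $\mathbf X$.

Fix $\tau\in(0,1)$. Let $F_k$ be the distribution function of $f_k$, and let $q_{kj}(x)$ be its conditional $\tau$-quantile given $X_j=x$. The MSD indices are

$$\delta_{kj}=E\{F_k(q_{kj}(X_j))-\tau\}^2,\qquad \delta_j=\max_k\delta_{kj}.$$

Let $\mathcal A_k$ index the covariates on which the conditional $\tau$-quantile of $f_k$ given $\mathbf X$ depends, and put $\mathcal A=\bigcup_k\mathcal A_k$. As in PXA, $|\mathcal A_k|<n$ throughout.

### 2.2 Robust Estimation

The Huber loss $\psi_\varpi$ vanishes at zero and has derivative $\phi_\varpi(u)=\max\{-\varpi,\min(u,\varpi)\}$. Let $\hat\mu_l$ and $\hat\theta_{lm}=\hat\theta_{ml}$ be the Huber location estimates from $(Z_{il})_{i\le n}$ and $(Z_{il}Z_{im})_{i\le n}$, with parameters $\varpi_l$ and $\varpi_{lm}$. Put $\hat{\boldsymbol\Sigma}=(\hat\theta_{lm}-\hat\mu_l\hat\mu_m)$. Its leading $K$ eigenpairs give the columns $(\hat\lambda_k)_+^{1/2}\hat{\boldsymbol v}_k$ of $\hat{\mathbf B}$. Writing $\hat{\boldsymbol b}_l^T$ for the rows of $\hat{\mathbf B}$, take

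$$\hat{\boldsymbol f}_i\in\arg\min_{\boldsymbol f}\sum_{l=1}^d\psi_\varpi(Z_{il}-\hat\mu_l-\hat{\boldsymbol b}_l^T\boldsymbol f).\tag{2.1}$$

Let $\mathcal S$ be a spline space on $[0,1]$ with dimension $s=s_n$, fixed order and quasi-uniform knots. For a kernel $\mathcal K$ and bandwidth $h$, put

$$\rho(y)=y\{\tau-I(y<0)\},\qquad \ell(y)=\int\rho(y+hu)\mathcal K(u)\,du .$$

Let $\hat q_{kj}$ minimize $\sum_i\ell\{\hat f_{ik}-v(X_{ij})\}$ over $v\in\mathcal S$, and let $\hat F_k$ be the empirical distribution function of $(\hat f_{ik})_{i\le n}$. Define

$$\hat\delta_{kj}=\frac1n\sum_{i=1}^n\{\hat F_k(\hat q_{kj}(X_{ij}))-\tau\}^2,\qquad \hat\delta_j=\max_k\hat\delta_{kj},\qquad \hat{\mathcal A}=\{j:\hat\delta_j\ge\eta\}.\tag{2.2}$$

**Remark 1.** Formula (2.2) is the plug-in form of the description in Section 2.4 of PXA. We have not checked it against their supplement. Also, changing the sign of a factor exchanges the levels $\tau$ and $1-\tau$, so an orientation convention is needed. We take $\hat{\boldsymbol v}_k$ to have nonnegative inner product with the $k$th column of $\mathbf B$.

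## 3. Theoretical Results

Fix $0\le\kappa<1/2$. We keep the numbering of the conditions in PXA. All constants are uniform in $n$, $j$ and $k$.

- **(C1)** The $q_{kj}$ have Hölder smoothness $r>1/2$ with a common constant. The spline order is at least $r$.
- **(C2)** For some $\zeta>0$, the density of $f_k$ given $X_j=x$ lies between two positive constants on $[q_{kj}(x)-\zeta,q_{kj}(x)+\zeta]$. The marginal density of $f_k$ also lies between two positive constants.
- **(C3)** The density of $X_j$ lies between two positive constants on $[0,1]$.
- **(C4)** For some $c_1>0$, $\delta_{kj}\ge2c_1n^{-\kappa}$ whenever $j\in\mathcal A_k$.
- **(C5)** $s^{-r}n^\kappa\to0$ and $sn^{2\kappa-1}\to0$.
- **(C6)** $\mathcal K$ is integrable with integral one, has two bounded derivatives, and satisfies $0<\int_0^\infty\mathcal K(1-\mathcal K)<\infty$.
- **(C7)** $0<h<1$ and $h=O\{(s/n)^{1/4}\}$.
- **(C8)** The coordinates of $\boldsymbol\varepsilon$ are independent, with bounded fourth moments and variances bounded below. The entries of $\mathbf B$ are bounded, and $\lambda_{\min}(\mathbf B^T\mathbf B/d)\ge c_B>0$.
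- **(C9)** $n^{4\kappa-1}\log n=o(d)$.
- **(C10)** The eigenvalues of $\mathbf B\mathbf B^T$ satisfy $\bar\lambda_k-\bar\lambda_{k+1}\asymp d$ for $k\le K$. The norm of $\operatorname{Cov}(\boldsymbol\varepsilon)$ is at most a constant smaller than $\bar\lambda_K$.

No density is bounded below on the whole line. We read the second half of (C2) as holding on the support of $f_k$, an interval, so the centered factors are bounded. Of (C6) we use only $\int\mathcal K=1$, together with $\int(1+|u|)|\mathcal K(u)|\,du<\infty$, which is needed to define $\ell$. The kernel may take negative values.

As in Theorem 2 of PXA, we assume throughout that

$$d\to\infty,\qquad\log(nd)=o(n),\qquad\varpi\asymp(d/\log n)^{1/2}.$$

That theorem does not specify $\varpi_l$ or $\varpi_{lm}$. We add the following two conditions. The bound on $\boldsymbol\mu$ enters because $\hat\theta_{lm}$ uses uncentered products.

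- **(T1)** The entries of $\boldsymbol\mu$ are bounded. Uniformly in $l$ and $m$, $\varpi_l\asymp\varpi_{lm}\asymp\omega$, where $n^\kappa=o(\omega)$ and $\omega=O(\sqrt n)$.
- **(T2)** $\omega=O(n^{3\kappa}+s^2n^\kappa)$.

For example, $\omega=\min(\sqrt n,sn^\kappa)$ is admissible under (C5). The factor error and the smoothing bias are measured by

$$e_n=\begin{cases}d^{-1/2}+(\log n/d)^{3/2}&\text{if }\boldsymbol\varepsilon\text{ is independent of }(\boldsymbol f,\mathbf X),\\(\log n/d)^{1/2}&\text{otherwise,}\end{cases}\qquad b_n=\begin{cases}h^2&\text{in the smooth case},\\h&\text{otherwise.}\end{cases}$$

The *smooth case* means that $\int u\mathcal K=0$, $\int u^2|\mathcal K|<\infty$, and the conditional densities are uniformly Lipschitz on the intervals in (C2).

**Theorem 1.** *Assume (C1)–(C3), (C6), (C8), (C10) and (T1). There are positive constants $\gamma_0,c,C$ with the following property. If $\gamma=\gamma_n\in(0,\gamma_0]$ and*

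$$s^{-r}+(s\log n/n)^{1/2}+b_n+e_n+\omega^{-1}=o(\gamma),\tag{3.1}$$

*then, for large $n$ and every nonempty $J\subset\{1,\dots,p\}$,*

$$P\Big(\max_{j\in J}\big|\hat\delta_j^{1/2}-\delta_j^{1/2}\big|>C\gamma\Big)\le7K|J|e^{-n\gamma^2}+Cn^2e^{-cn\gamma/\omega}+\min\{n^{-2},\,Cs|J|e^{-cn\gamma/s}\}.\tag{3.2}$$

The probability bounds of PXA are expressed through

$$\pi_n=\exp(-c_2n^{1-4\kappa}+\log n)+\exp(-c_3s^{-2}n^{1-2\kappa}+\log n).$$

When $\mathcal A$ and its complement are nonempty, put $G_n=\min_{j\in\mathcal A}\delta_j-\max_{j\notin\mathcal A}\delta_j$, and define $\hat G_n$ likewise from the $\hat\delta_j$.

**Theorem 2** (corrected form of Theorem 2 of PXA). *Assume (C1)–(C3), (C5)–(C8), (C10), (T1) and (T2). Each bound below holds for suitable $c_2,c_3>0$ and all large $n$.*

*(i) Suppose that $e_n=o(n^{-\kappa})$ and, if $\kappa>1/6$, that $b_n=o(n^{-\kappa})$. For each fixed $M>0$,*

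$$P\Big(\max_{j\le p}|\hat\delta_j-\delta_j|\ge Mn^{-\kappa}\Big)\le Kp\,\pi_n .$$

*(ii) (Sure screening) Suppose that (C4) holds, $e_n=o(n^{-\kappa/2})$ and $s^2n^{2\kappa-1}\to0$. If $\eta=c^*n^{-\kappa}$ with $0<c^*<2c_1$, then*

$$P(\mathcal A\subset\hat{\mathcal A})\ge1-|\mathcal A|\pi_n\qquad\text{and}\qquad P(\mathcal A\subset\hat{\mathcal A})\to1 .$$

*(iii) (Rank consistency) Under the hypotheses of (i), if $G_n\ge2c_1n^{-\kappa}$ for some $c_1>0$, then*

$$P(\hat G_n>0)>1-Kp\,\pi_n .$$

*If also $s^2n^{2\kappa-1}\to0$ and $\log p=o(n^{1-2\kappa})$, then almost surely $\hat G_n-G_n=o(n^{-\kappa})$, and hence $\hat G_n>0$ for all large $n$.*

**Remark 2.** Besides (T1) and (T2), the hypotheses differ from the printed ones in three places.

1. The conditions on $e_n$ replace (C9), which is automatic for $\kappa<1/4$; for $\kappa\ge1/4$, $\pi_n\to\infty$. Parts (i) and (iii) require $n^{2\kappa}\log n=o(d)$, and part (ii) requires $n^\kappa\log n=o(d)$. The logarithms disappear when $\kappa>0$ and $\boldsymbol\varepsilon$ is independent of $(\boldsymbol f,\mathbf X)$.
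2. The condition on $b_n$ is new. In the smooth case it follows from (C5) and (C7).
3. The condition on $G_n$ replaces the factorwise condition

$$\min_{j\in\mathcal A_k}\delta_{kj}-\max_{j\notin\mathcal A_k}\delta_{kj}\ge2c_1n^{-\kappa}\quad\text{for every }k.\tag{3.3}$$

The printed conclusion $\liminf\hat G_n>0$ must also be read as eventual positivity. By (iii), it holds literally exactly when $\liminf G_n>0$. On the other hand, our condition on $p$ is weaker than the printed $\log p=o(n^{1-4\kappa}+s^{-2}n^{1-2\kappa})$.

None of the three corrections can simply be omitted.

**Proposition 1.** *Let $0<\kappa<1/4$. Each of the following occurs in a model satisfying (C1)–(C10), (T1) and (T2), in which $K\le2$, $p\le3$, $\boldsymbol\varepsilon$ is independent of $(\boldsymbol f,\mathbf X)$, and $\pi_n\to0$ for all $c_2,c_3>0$.*

*(a) For any given $0<\alpha\le2\kappa$: $d=\lceil n^\alpha\rceil$, $h=n^{-1/2}$, and $P(|\hat\delta_1-\delta_1|\ge Mn^{-\kappa})\to1$ for some $M>0$.*

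*(b) For any given $\kappa/2<\alpha<\kappa$: $d=\lceil n^\alpha\rceil$, $h=n^{-1/2}$, and $P(\mathcal A\subset\hat{\mathcal A})\to0$ for every $c^*>0$.*

*(c) If $\kappa>1/6$: $d=n$, $h=n^{-\kappa}$, and the conclusion of (a) holds.*

*(d) Condition (3.3) holds and $e_n+b_n=o(n^{-\kappa})$, but $P(\hat G_n>0)\to0$.*

## 4. Discussions and Extensions

Condition (T2) serves only to compare the middle term of (3.2) with $\pi_n$. Without it, the limit statements in Theorem 2 remain valid, and the failure probabilities gain a term $Cn^2\exp(-cn^{1/2-\kappa})$. This covers the order $\omega=\{n/\log(nd)\}^{1/2}$ used by Fan et al. (2019), provided that $\log(nd)=o(n^{1-2\kappa})$.

We do not claim that (T1) and (T2) are necessary. The idiosyncratic errors need only four moments, but the proof uses boundedness of the factors. A version of (C2) that permits unbounded factors would need a further argument.

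## Supplementary Materials

### S1. Standard Tools

The constants $c,C>0$ may change from line to line and do not depend on $n,j,k$ or $\gamma$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We use the following published facts.

- **Hoeffding's lemma** (Boucheron et al., 2013, Chapter 2). If $W$ lies in an interval of length $L$, then $Ee^{\lambda(W-EW)}\le e^{\lambda^2L^2/8}$ for all real $\lambda$.
- **Bernstein's inequality** (same source). For independent $W_i$ with $|W_i-EW_i|\le L$ and total variance at most $v$, we have $P\{\sum(W_i-EW_i)\ge x\}\le\exp\{-x^2/(2v+2Lx/3)\}$ for $x>0$.
- **The DKW inequality** (Massart, 1990). The empirical distribution function of $n$ iid variables satisfies $P(\|F_n-F\|_\infty>x)\le2e^{-2nx^2}$.
- **The Weyl and Davis–Kahan inequalities** (see Yu et al., 2015). A symmetric perturbation of norm $x$ moves each ordered eigenvalue of a symmetric matrix by at most $x$. If that eigenvalue is at distance $g>0$ from the others, its suitably oriented unit eigenvector moves by at most $2^{3/2}x/g$.
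- **Spline approximation** (de Boor, 2001, Chapter XII). If $q$ satisfies (C1), some $q^\circ\in\mathcal S$ has $\|q^\circ-q\|_\infty\le Cs^{-r}$.
- **Markov's polynomial inequality** (DeVore and Lorentz, 1993, Chapter 4). A polynomial $v$ of degree at most $\nu$ on an interval $I$ satisfies $\max_I|v'|\le2\nu^2\max_I|v|/|I|$.

Conditions (C8) and (C10) give $cdK^2\le\operatorname{tr}(\mathbf B\mathbf B^T)\le CdK$. Thus $K$ is bounded, $\|\boldsymbol f\|\le C$ and $\|\mathbf B\|\le C\sqrt d$.

### S2. Estimation of the Factors

In this section the hypotheses of Theorem 1 hold, $\gamma_0$ is small and $n$ is large. By (3.1), $\omega\gamma\to\infty$, $d^{-1}\le\gamma$ and $\varpi\to\infty$.

**Lemma S1.** *Outside an event of probability at most $Cn^2e^{-cn\gamma/\omega}$,*

$$\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|+\|\hat{\mathbf B}-\mathbf B\|\le C\gamma\sqrt d.\tag{S.1}$$

*Proof.* Let $W$ be one of the variables $Z_l$ or $Z_lZ_m$. Its variance is at most a constant $\sigma^2$. Write $\theta$ for its mean, $\hat\theta$ for its Huber estimate and $w\asymp\omega$ for the parameter. For $\sigma^2/w\le t\le w/2$,

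$$E\phi_w(W-\theta-t)\le-t+E(|W-\theta|-w/2)_+\le-t+\sigma^2/(2w)\le-t/2 .$$

The event $\hat\theta\ge\theta+t$ implies $\sum_i\phi_w(W_i-\theta-t)\ge0$. The summands are bounded by $w$ and have variance at most $\sigma^2\le wt$. Bernstein's inequality, applied to both tails, gives

$$P(|\hat\theta-\theta|\ge t)\le2e^{-cnt/\omega}.$$

First take $t=w/2$. Since $\log d=o(n)$, all the errors are at most $C\omega$, except with probability $e^{-cn}$. Next take $t=\gamma$. Among the means, and likewise among the second moments, the fraction of errors exceeding $\gamma$ has expectation at most $2e^{-cn\gamma/\omega}$. Both fractions are therefore at most $\gamma^2/\omega^2$, except with probability $4(\omega/\gamma)^2e^{-cn\gamma/\omega}\le Cn^2e^{-cn\gamma/\omega}$.

On these events both average squared errors are at most $C\gamma^2$. Hence $\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|\le C\gamma\sqrt d$. Since $\|\boldsymbol\mu\|\le C\sqrt d$ and $\|\operatorname{Cov}(\boldsymbol\varepsilon)\|\le C$, also $\|\hat{\boldsymbol\Sigma}-\mathbf B\mathbf B^T\|\le C\gamma d$. By (C10) and the Weyl and Davis–Kahan inequalities, the leading eigenvalues move by at most $C\gamma d$ and their eigenvectors by at most $C\gamma$. As $\bar\lambda_k\asymp d$, (S.1) follows. ∎

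Let $\phi=\phi_\varpi$ act coordinatewise, and put $T_i=\|\mathbf B^T\phi(\boldsymbol\varepsilon_i)\|/d$. For a large constant $A$, call observation $i$ *regular* if

$$\|\phi(\boldsymbol\varepsilon_i)\|^2\le Ad\qquad\text{and}\qquad T_i\le A(\log n/d)^{1/2}.$$

**Lemma S2.** *The observations are regular independently, each with probability at least $1-n^{-3}$, and $ET_i^2\le Ce_n^2$. There is a constant $C_0\ge1$ such that, on (S.1), every regular $i$ satisfies*

$$\|\hat{\boldsymbol f}_i-\boldsymbol f_i\|\le C_0(\gamma+T_i).$$

*Proof.* We have $|E\phi(\varepsilon_l)|\le E\varepsilon_l^4/\varpi^3$, so $ET_i^2\le C(d^{-1}+\varpi^{-6})\le Ce_n^2$. Apply Bernstein's inequality to $\sum_l\phi(\varepsilon_{il})^2$ and to each coordinate of $\mathbf B^T\phi(\boldsymbol\varepsilon_i)$. The total variances are $O(d)$, and the summands are $O(\varpi^2)$ and $O(\varpi)$, respectively. Since $\varpi^2\asymp d/\log n$, the failure probability is at most $Ce^{-cA\log n}\le n^{-3}$.

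For regular $i$ and $\|\boldsymbol u\|\le1$, consider the score

$$S(\boldsymbol u)=d^{-1}\hat{\mathbf B}^T\phi\{\mathbf Z_i-\hat{\boldsymbol\mu}-\hat{\mathbf B}(\boldsymbol f_i+\boldsymbol u)\}.$$

By (S.1), the argument of $\phi$ is within $C\gamma\sqrt d$ of $\boldsymbol\varepsilon_i-\mathbf B\boldsymbol u$. The map $\phi$ is 1-Lipschitz, and $\|\phi(\boldsymbol\varepsilon_i-\mathbf B\boldsymbol u)\|\le C\sqrt d$. Therefore

$$S(\boldsymbol u)=d^{-1}\mathbf B^T\phi(\boldsymbol\varepsilon_i-\mathbf B\boldsymbol u)+O(\gamma).$$

The $l$th coordinate of $\phi(\boldsymbol\varepsilon_i-\mathbf B\boldsymbol u)-\phi(\boldsymbol\varepsilon_i)+\mathbf B\boldsymbol u$ is $O(\|\boldsymbol u\|)$, and it vanishes unless $|\varepsilon_{il}|>\varpi/2$. There are at most $4Ad/\varpi^2=o(d)$ such coordinates. Thus

$$\boldsymbol u^TS(\boldsymbol u)\le\|\boldsymbol u\|\,(T_i+C\gamma-c_B\|\boldsymbol u\|/2).$$

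For suitable $C_0$, this is negative on the sphere $\|\boldsymbol u\|=C_0(\gamma+T_i)\le1$. The convex criterion (2.1) has gradient $-dS(\boldsymbol u)$ at $\boldsymbol f_i+\boldsymbol u$, so all its minimizers lie inside that sphere. ∎

### S3. Stability of the Index

**Lemma S3.** *Let $(X_i,Y_i)$, $i\le n$, be iid with $n\ge3$, where $Y$ is bounded and has a bounded density. Suppose that its conditional quantile $q$ and conditional density satisfy (C1) and the first half of (C2). Let $\delta$ be its MSD index. Let $\gamma$ be at most a sufficiently small constant, with*

$$s^{-r}+(s\log n/n)^{1/2}+b_n\le\gamma .$$

*Let $R_i\in[0,1]$ be iid and independent of the pairs, with $ER_i^2\le\gamma^2$. Outside an event of probability at most $7e^{-n\gamma^2}$, the following holds for all $\hat{\mathbf Y}\in\mathbb R^n$ simultaneously. If $N=\{i:|\hat Y_i-Y_i|>R_i\}$ satisfies*

$$\sum_{i\in N}|v(X_i)|\le\gamma\sum_{i=1}^n|v(X_i)|\quad\text{for all }v\in\mathcal S,\tag{S.2}$$

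*then the index $\hat\delta$ computed from $(X_i,\hat Y_i)$ as in (2.2) satisfies $|\hat\delta^{1/2}-\delta^{1/2}|\le C\gamma$.*

*Proof.* Write $\psi=\psi_1$ for the Huber loss with parameter one. It satisfies

$$\min(t^2,1)\le2\psi(t),\qquad a|t|\le\psi(t)+a^2/2\quad(0\le a\le1).\tag{S.3}$$

Choose $q^\circ\in\mathcal S$ with $\|q^\circ-q\|_\infty\le C\gamma$. The least favorable increment of the loss is

$$L_i(t)=\min_{|e|\le R_i}\big[\ell\{Y_i+e-q^\circ(X_i)-t\}-\ell\{Y_i+e-q^\circ(X_i)\}\big].$$

In Steps 1 and 2 we condition on $X_1,\dots,X_n$. The functions $L_i$ are then independent, and they do not involve $\hat{\mathbf Y}$.

*Step 1: the mean.* We claim that, for some constant $c_0>0$,

$$EL_i(t)\ge c_0\psi(t)-C\gamma|t|\qquad(t\in\mathbb R).\tag{S.4}$$

Put $U=Y_i-q(X_i)$ and assume without loss that $\zeta\le1$. The identity $\rho(y-t)-\rho(y)=\int_0^t\{I(y\le z)-\tau\}\,dz$ and (C2) give

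$$\Phi(t):=E\{\rho(U-t)-\rho(U)\}=\int_0^t\{P(U\le z)-\tau\}\,dz\ge c\psi(t).$$

The second difference $D(a,t)=\Phi(a+t)-\Phi(a)-\Phi(t)$ satisfies

$$|D(a,t)|\le\min(|a|,|t|),\qquad|D(a,t)|\le C|at|.\tag{S.5}$$

The first bound holds because the integrand of $\Phi$ has oscillation at most one. It implies the second unless $|a|,|t|\le\zeta/2$. In that case $D(a,t)=\int_0^t\int_0^ag(z+z')\,dz'\,dz$, where the density $g$ of $U$ is bounded.

The same identity shows that $\rho(y-t)-\rho(y)$ is monotone in $y$. Move the minimum over $e$ inside the integral defining $\ell$. It is then attained at $e=\pm R_i$, with a sign depending only on $t$ and $u$. Hence

$$EL_i(t)\ge\Phi(t)+E\int\mathcal K(u)D(a_u,t)\,du,\qquad a_u=q^\circ(X_i)-q(X_i)-hu\mp R_i .$$

By (S.5), the last term has absolute value at most $C(\gamma+h)|t|$. This proves (S.4) when $b_n=h$.

In the smooth case $h\le\sqrt\gamma$. For $|t|>\zeta/2$, the first bound in (S.5) shows that the last term is $O\{\sqrt\gamma\,\psi(t)\}$. For $|t|\le\zeta/2$, we have

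$$|D(a,t)-g(0)at|\le C|at|(|a|+|t|),$$

by the Lipschitz condition if $|a|\le\zeta/2$ and by (S.5) otherwise. Moreover $|E\int\mathcal K(u)a_u\,du|+E\int|\mathcal K(u)|a_u^2\,du\le C\gamma$. The last term is therefore $O\{\gamma|t|+\sqrt\gamma\,\psi(t)\}$, and (S.4) follows for small $\gamma$.

*Step 2: the fit.* The loss $\ell$ is Lipschitz and $Y_i+e$ is bounded. For fixed $t$, the variable $L_i(t)$ therefore lies in an interval of length $C\min(|t|,1)$. For $\Delta\in\mathbb R^n$, put

$$H(\Delta)=\sum_i\psi(\Delta_i),\qquad W(\Delta)=\tfrac12c_0H(\Delta)-C\gamma\|\Delta\|_1-\sum_iL_i(\Delta_i),$$

with $C$ as in (S.4). By Hoeffding's lemma, (S.3) and (S.4), a small constant $\lambda>0$ satisfies

$$Ee^{\lambda W(\Delta)}\le\exp\{(-\lambda c_0/2+C\lambda^2)H(\Delta)\}\le1 .$$

The space $V=\{(v(X_i))_{i\le n}:v\in\mathcal S\}$ has dimension at most $s\le n$. Fix an orthonormal basis $(\boldsymbol u_l)$ of $V$, and consider the lattice of points $\Delta=n^{-1}\sum_lz_l\boldsymbol u_l$ with integer $z_l$. Since $\gamma\ge n^{-1/2}$, these points satisfy $\gamma\|\Delta\|_1\ge\|\boldsymbol z\|_1/n^2$. The probability that $\lambda W(\Delta)>\gamma\|\Delta\|_1+4n\gamma^2$ at some lattice point is thus at most

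$$e^{-4n\gamma^2}\sum_{\boldsymbol z}e^{-\|\boldsymbol z\|_1/n^2}\le e^{-4n\gamma^2}(1+2n^2)^s\le e^{-4n\gamma^2}n^{3s}\le e^{-n\gamma^2}.$$

Every point of $V$ is within $\ell_1$-distance $1\le n\gamma^2$ of the lattice, and $W$ is $C$-Lipschitz for that distance. Outside the exceptional event, therefore,

$$\tfrac12c_0H(\Delta)\le\sum_iL_i(\Delta_i)+C\gamma\|\Delta\|_1+Cn\gamma^2\quad\text{for all }\Delta\in V.$$

Take $\Delta_i=\hat q(X_i)-q^\circ(X_i)$, where $\hat q$ is the fit to $\hat{\mathbf Y}$. By minimality, the actual increments of the loss from $q^\circ$ to $\hat q$ have nonpositive sum. The $i$th increment is at least $L_i(\Delta_i)$ for $i\notin N$, and at least $L_i(\Delta_i)-C|\Delta_i|$ for $i\in N$. By (S.2), $\sum_iL_i(\Delta_i)\le C\gamma\|\Delta\|_1$. Consequently

$$H(\Delta)\le C\gamma\|\Delta\|_1+Cn\gamma^2\le\tfrac12H(\Delta)+Cn\gamma^2,$$

where the last step uses (S.3). Thus $H(\Delta)\le Cn\gamma^2$.

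*Step 3: the index.* Let $F$ be the distribution function of $Y$, which is Lipschitz. Taking $v=1$ in (S.2) gives $|N|\le n\gamma$. Up to an error $\gamma$, the function $\hat F$ therefore lies between the empirical distribution functions of the $Y_i+R_i$ and the $Y_i-R_i$. Their population versions are within $CER_1\le C\gamma$ of $F$. The DKW inequality gives $\|\hat F-F\|_\infty\le C\gamma$, except with probability $4e^{-2n\gamma^2}$. It follows that

$$|\hat F(\hat q(X_i))-F(q(X_i))|\le C\gamma+C\min(|\Delta_i|,1).$$

Put $\tilde\delta=n^{-1}\sum_i\{F(q(X_i))-\tau\}^2$. Step 2, (S.3) and the Euclidean triangle inequality give $|\hat\delta^{1/2}-\tilde\delta^{1/2}|\le C\gamma$.

The summands of $\tilde\delta$ lie in $[0,1]$, with mean $\delta$ and variance at most $\delta$. By Bernstein's inequality, $|\tilde\delta-\delta|\le2\gamma(\delta^{1/2}+\gamma)$, except with probability $2e^{-n\gamma^2}$. Treating $\delta^{1/2}\ge\gamma$ and $\delta^{1/2}<\gamma$ separately gives $|\tilde\delta^{1/2}-\delta^{1/2}|\le4\gamma$. ∎

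### S4. Proofs of the Theorems

**Proof of Theorem 1.** If $\boldsymbol\varepsilon$ is independent of $(\boldsymbol f,\mathbf X)$, take $R_i=\min\{1,C_0(\gamma+T_i)\}$. Otherwise take $R_i=2C_0\gamma$. In both cases Lemma S2 and (3.1) give $ER_i^2\le(2C_0\gamma)^2$. On (S.1), they also give $\|\hat{\boldsymbol f}_i-\boldsymbol f_i\|\le R_i$ for every regular $i$.

Apply Lemma S3, with $2C_0\gamma$ in place of $\gamma$, to the $K|J|$ pairs $(X_j,f_k)$. Together with Lemma S1, this accounts for the first two terms of (3.2). It remains to check (S.2) for the set of irregular observations. That set is empty except with probability $n^{-2}$, which gives one entry of the minimum.

For the other entry, let $\nu$ be the spline order and split every knot interval into $4\nu^2$ equal cells. By (C3) and Bernstein's inequality, every cell contains at least $cn/s$ of the $X_{ij}$ for every $j\in J$, except with probability $Cs|J|e^{-cn/s}$. By Markov's polynomial inequality, each $v\in\mathcal S$ satisfies $|v|\ge\|v\|_\infty/2$ on some cell. Hence

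$$\|v\|_\infty\le C\frac sn\sum_i|v(X_{ij})|,$$

and (S.2) holds for every set of at most $cn\gamma/s$ observations. The probability of at least $m$ irregular observations is at most $\binom nmn^{-3m}\le e^{-m}$. This gives the second entry. Taking maxima over $k$ does not increase the error. ∎

**Proof of Theorem 2.** Choose $c_3\le1$. If $s^2\log n>n^{1-2\kappa}$, then $\pi_n>1$ and the probability bounds are trivial. We may therefore assume in every part that $s^2=o(n^{1-2\kappa})$. Then

$$s\log n/n=o(n^{-2\kappa}),\qquad h=o(n^{-1/8-\kappa/4}).$$

In particular $h=o(n^{-\kappa/2})$, and $h=o(n^{-\kappa})$ if $\kappa\le1/6$. For any small constant $\theta>0$, (3.1) thus holds with $\gamma=\theta n^{-\kappa}$ in (i) and (iii), and with $\gamma=\theta n^{-\kappa/2}$ in (ii).

Fix $\theta$. For either choice, $n\gamma^2$ and $n\gamma/s$ are at least $cs^{-2}n^{1-2\kappa}$. By (T1), $n\gamma/\omega\ge cn^{1/2-\kappa}$, which absorbs the factor $n^2$ in (3.2). By (T2), $n\gamma/\omega\ge c\min(n^{1-4\kappa},s^{-2}n^{1-2\kappa})$. The right side of (3.2) is therefore smaller than $|J|\pi_n$ for suitable $c_2,c_3$. It is also $O(n^{-2})$ whenever $\log|J|=o(n^{1-2\kappa})$.

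(i) Take $J=\{1,\dots,p\}$ and $2C\theta<M$, and use $|\hat\delta_j-\delta_j|\le2|\hat\delta_j^{1/2}-\delta_j^{1/2}|$.

(ii) We may assume that $\mathcal A$ is nonempty. Take $J=\mathcal A$ and $C\theta<\sqrt{2c_1}-\sqrt{c^*}$. Outside the event in (3.2), (C4) gives $\hat\delta_j\ge\eta$ for all $j\in\mathcal A$. The limit follows because $|\mathcal A|<Kn$.

(iii) We have $|\hat G_n-G_n|\le2\max_j|\hat\delta_j-\delta_j|$. The strict bound obtained in (i), with $M=c_1$, gives the first claim. The Borel–Cantelli lemma, applied for each $M=1,1/2,1/3,\dots$, gives the second. ∎

### S5. Proof of Proposition 1

This section is not needed for Theorems 1 and 2. In all examples $\boldsymbol\mu=\mathbf 0$, $r=1$, $\omega=n^{2\kappa}$, and each $X_j$ is uniform. The $\varepsilon_l$ are independent random signs, independent of $(\boldsymbol f,\mathbf X)$. Unless stated otherwise, $\tau=1/2$, $s=\lceil n^{1/4}\rceil$, $h=n^{-1/2}$, and $\mathcal K$ is the standard normal density. Each conditional distribution function below is Lipschitz in $x$ and has density bounded below near its quantile, which gives (C1).

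**A reduction for (a) and (b).** Let $p=K=1$ and $\mathbf Z=U\mathbf 1_d+\boldsymbol\varepsilon$, where $U\in[-3,3]$ is centered with fixed variance $\sigma^2$. Thus $f=U/\sigma$ and $\mathbf B=\sigma\mathbf 1_d$. Let $\bar\varepsilon$ be the average of the $d$ signs, and let $\delta'$ be the MSD index of $U+\bar\varepsilon$ given $X$.

The data are bounded, so $\hat{\boldsymbol\mu}$ and $\hat{\boldsymbol\Sigma}$ are the sample mean and covariance for large $n$. Their largest entrywise error is $O_P(\sqrt{\log n/n})$. Put $\sigma_d^2=\sigma^2+1/d$. The Weyl and Davis–Kahan inequalities give $\|\hat{\mathbf B}-\sigma_d\mathbf 1_d\|=O_P(\sqrt{d\log n/n})=o_P(1)$. With probability tending to one, the least squares fit in (2.1) then has bounded residuals, so it is also the Huber fit. Hence

$$\max_i|\hat f_i-(U_i+\bar\varepsilon_i)/\sigma_d|=O_P(\sqrt{\log n/n}).$$

Lemma S3, with $Y=(U+\bar\varepsilon)/\sigma_d$ and $R_i=\gamma=n^{-1/4}\log n$, yields

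$$\hat\delta_1=\delta'+o_P(n^{-\kappa}).\tag{S.6}$$

**Example (a): a jump in the density.** Put $q=2X-1$. Given $X$, let $U$ have density $1/\{2(3+q)\}$ on $[-3,q]$ and $1/\{2(3-q)\}$ on $(q,3]$. Its conditional median is $q$. Its marginal density is symmetric, Lipschitz and at least $1/8$ on $(-3,3)$, so $\delta_1$ is a positive constant. With $m=E|\bar\varepsilon|\asymp d^{-1/2}$,

$$P(U+\bar\varepsilon\le q\mid X)=\frac12+\frac{mq}{2(9-q^2)}.$$

The conditional density of $U+\bar\varepsilon$ lies in $[1/8,1/4]$ on $[-2,2]$. Adding $\bar\varepsilon$ therefore moves the median toward zero by an amount between $m|q|/5$ and $m|q|/2$. By Taylor expansion, it changes the marginal distribution function on $[-1,1]$ by $O(1/d)$. Thus $\delta'\le\delta_1-cm+C/d\le\delta_1-cn^{-\kappa}$, and (S.6) proves (a).

**Example (b): an oscillating signal.** Choose $w\asymp n^{-\kappa/2}$ with $\cos(3/w)=0$, and let

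$$P(U\le y\mid X=x)=\frac{y+3}6+\frac w{12}(2x-1)\cos(y/w),\qquad|y|\le3 .$$

The conditional density lies in $[1/12,1/4]$, and $U$ is marginally uniform. The conditional median has magnitude of order $w|2x-1|$. Hence $\delta_1\asymp n^{-\kappa}$, and (C4) holds with $\mathcal A=\{1\}$.

For $|y|\le2$, adding $\bar\varepsilon$ multiplies the cosine term by $E\cos(\bar\varepsilon/w)=\cos^d\{1/(wd)\}$. This factor tends to zero because $wd\to\infty$ and $w^2d\to0$. Thus $\delta'=o(n^{-\kappa})$, and (S.6) proves (b).

For the remaining examples, say that $(X,U)$ has *parameter* $\beta\in[0,1/2]$ if it has the Farlie–Gumbel–Morgenstern density $1+\beta(2x-1)(2u-1)$ on $[0,1]^2$. Both margins are uniform, and the conditional quantile $q$ solves

$$q-\tau=aq(1-q),\qquad a=\beta(2X-1).$$

The solution increases strictly with $a$ and equals $\tau$ at $a=0$. The index $\delta(\beta)=E(q-\tau)^2$ therefore increases strictly from $\delta(0)=0$. The associated factor is $\sqrt{12}(U-1/2)$.

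**Example (c): smoothing bias.** Take $p=K=1$, $\mathbf B=\mathbf 1_d$, $\beta=1/2$ and $\tau=1/4$. Let $s=\lceil n^\alpha\rceil$ with $\max(\kappa,1-4\kappa)<\alpha<1/2-\kappa$, so that $h=n^{-\kappa}$ satisfies (C7). Let $\mathcal K$ be the $N(1,1)$ density, which (C6) permits.

The fit is then $\hat q_0+h$, where $\hat q_0$ is the fit with the centered normal kernel. Steps 1 and 2 of Lemma S3 apply to $\hat q_0$ in the smooth case. Step 3 is unchanged when $h$ is added to both the fitted and the true quantile. The proof of Theorem 1 therefore gives

$$\hat\delta_1=E(q+h/\sqrt{12}-\tau)^2+o_P(h)=\delta_1+\frac h{\sqrt3}E(q-\tau)+o_P(h).$$

Here $q<1/2$, so $q(1-q)$ increases strictly with $a$. Since $Ea=0$, the constant $E(q-\tau)=E\{aq(1-q)\}$ is positive. This proves (c).

**Example (d): factorwise gaps.** Take $d=2n$ and $K=2$. Let the columns of $\mathbf B$ be $2\cdot\mathbf 1_d$ and $(1,-1,\dots,1,-1)^T$. Let $(X_1,U_1)$ and $(X_1,X_2)$ both have parameter $1/2$, with $U_1$ and $X_2$ conditionally independent given $X_1$. Integrating out $X_1$ shows that $(X_2,U_1)$ has parameter $1/12$. Independently of these, let $(X_3,U_2)$ have parameter $1/24$.

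Then $\mathcal A_1=\{1\}$ and $\mathcal A_2=\{3\}$. The gaps in (3.3) are the positive constants $\delta(1/2)-\delta(1/12)$ and $\delta(1/24)$. However, $G_n=\delta(1/24)-\delta(1/12)$ is a negative constant. Theorem 2(i) now gives $P(\hat G_n>0)\to0$. ∎
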